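# Sharp Bounds on the Cost of a Wrong Asset-Liability Correlation in Discrete-time Mean-field Linear-quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time mean-field linear-quadratic problem with nonnegative weights in which an asset process tracks an uncontrolled liability. The two noises are imperfectly correlated, and the Riccati feedback is computed from a wrong correlation, all other data being correct. For deterministic, possibly time-varying correlation matrices, the true optimal cost $V$, the predicted cost $\hat V$ and the realized cost $\hat J$ satisfy $\hat J+\hat V\le 2\cosh d\,\sqrt{V\hat V}$, where $d$ is the largest hyperbolic distance between the true and assumed correlations. Hence $\hat J\le\cosh^2\! d\;V$ for every horizon, dimension and choice of coefficients. These bounds are sharp over the class of all systems. For scalar noises with correlation known only to lie in $[-r,r]$, the best ratio to the optimum that can be guaranteed for all systems is $(1-r^2)^{-1}$ if the correlation is deterministic, and $(1-r^2)^{-N}$ over $N$ periods if it may depend on the past. An application to the mean-variance frontier is included.

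## 1 Introduction

In this paper, we ask how much is lost when a mean-field linear-quadratic controller is built on a wrong correlation between assets and liabilities. Here "lost" refers to the ratio between the cost actually incurred and the cost of the best controller that knows the correlation.

The theory for known parameters is well developed. Yong [15] treats mean-field linear-quadratic control in continuous time, and Elliott et al. [6] treat it in discrete time. Li, Tai and Tian [12] add an uncontrolled liability, driven by a second noise correlated with the first, and solve the problem through six Riccati difference equations. Their model is the subject of this paper.

On the financial side, Duffie and Richardson [5] hedge a nontraded position with a correlated asset, and Schweizer [14] solves the variance-optimal hedging problem in discrete time. Li and Ng [11] derive the multi-period mean-variance frontier, and Cui et al. [4] obtain it in the presence of a liability by a mean-field formulation. Fouque et al. [8] and Ismail and Pham [10] allow an ambiguous correlation and optimize worst-case performance.

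The closest earlier results concern certainty equivalent control. Mania et al. [13] show that the excess cost of the regulator is quadratic in a small parameter error. Coppens and Patrinos [3] prove such a bound for a misestimated covariance of multiplicative noise in a stabilizable system. Their noise structure is more general than ours, but their bound requires a small error, and its constants involve the Riccati solution and an inverse Lyapunov operator. Fiechtner and Blanchet [7] study minimax additive regret for an unknown law of additive noise. In least squares theory, Cleveland [2] bounds the loss from projecting with a wrong inner product. Comparing the two inner products period by period, however, gives a constant that is exponential in the horizon.

For general multiplicative noise this exponential loss does occur (Remark 4.2). We show that it disappears in the model of [12], because the liability is uncontrolled and carries its own noise. With nonnegative weights and imperfect correlations, we prove the following.

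- For deterministic correlations, one inequality, free of all system data, links the optimal, predicted and realized costs. For constant correlations it describes the closure of the set of possible triples exactly (Theorem 4.1).
- For each horizon and each pair of deterministic correlation sequences, a scalar recursion gives the exact worst-case ratio (Theorem 4.2).
- For scalar noises and a deterministic correlation in a known interval, the Riccati feedback at the midpoint in Fisher's $z$-scale has the best guarantee over all systems, even among policies that learn. For a path-dependent correlation in a symmetric interval, the best guarantee is exponential in the horizon (Theorems 4.3 and 4.4).

To our knowledge these bounds are new. The tools are classical: completion of squares, the orthogonal decomposition used in quadratic hedging [14], and a matrix identity of Hua [9]. The telescoping argument of Section 4.1 is modelled on Agler's decomposition [1] and the Schwarz–Pick lemma, although no complex analysis is needed.

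Section 2 states the problem, and Section 3 decomposes the cost. Section 4 contains the main results, Section 5 applies them to asset-liability management, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Formulation

Fix a horizon $N$ and a filtration $(\mathcal F_k)_{k=0}^N$. Write $\mathbb N=\{0,\dots,N-1\}$ and $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. The states $x_k,y_k\in\mathbb R^n$ obey

$$
\begin{cases}
x_{k+1}=A_kx_k+\bar A_k\mathbb Ex_k+B_ku_k+\bar B_k\mathbb Eu_k+\sum_{i=1}^p\big(C^i_kx_k+\bar C^i_k\mathbb Ex_k+D^i_ku_k+\bar D^i_k\mathbb Eu_k\big)w^i_k,\\
y_{k+1}=F_ky_k+\bar F_k\mathbb Ey_k+\sum_{j=1}^q\big(G^j_ky_k+\bar G^j_k\mathbb Ey_k\big)v^j_k,\\
x_0=\zeta^x,\quad y_0=\zeta^y .
\end{cases}\tag{1}
$$

All coefficient matrices are deterministic, and $\zeta^x,\zeta^y$ are square-integrable and $\mathcal F_0$-measurable. A control is admissible if each $u_k\in\mathbb R^m$ is square-integrable and $\mathcal F_k$-measurable. The noises $w_k\in\mathbb R^p$ and $v_k\in\mathbb R^q$ are $\mathcal F_{k+1}$-measurable, with

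$$
\mathbb E_kw_k=0,\quad \mathbb E_kv_k=0,\quad \mathbb E_k[w_kw_k^T]=I,\quad \mathbb E_k[v_kv_k^T]=I,\quad \mathbb E_k[w_kv_k^T]=\gamma_k. \tag{2}
$$

The *correlation* $\gamma_k$ is an $\mathcal F_k$-measurable matrix, and we assume that its spectral norm satisfies $\|\gamma_k\|<1$.

Random vectors and matrices carry the $L^2$ inner product, based on the Euclidean or Frobenius norm. For matrices $S,T$ of the same size, define the *bracket operator*

$$[S,T]z=S(z-\mathbb Ez)+T\,\mathbb Ez .$$

Sums, products, adjoints, square roots and pseudo-inverses of brackets are computed in each slot separately. Put $\mathbf A_k=[A_k,A_k+\bar A_k]$, and likewise for the other pairs of matrices. With symmetric weights $Q_k,\bar Q_k,R_k,\bar R_k$, the cost of [12] is

$$
J(u)=\sum_{k=0}^{N}\langle \mathbf Q_k(x_k-y_k),x_k-y_k\rangle+\sum_{k=0}^{N-1}\langle\mathbf R_ku_k,u_k\rangle. \tag{3}
$$

For deterministic $\gamma$, four of the six Riccati equations determine the control. With $\mathbf P^x_k=[S^x_k,T^x_k]$ and $\mathbf P^{xy}_k=[S^{xy}_k,T^{xy}_k]$, and with the cross matrices transposed relative to [12], they read

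$$
\begin{cases}
\mathbf P^x_k=\mathbf Q_k+\mathbf A_k^*\mathbf P^x_{k+1}\mathbf A_k+\sum_i\mathbf C^{i*}_kS^x_{k+1}\mathbf C^i_k-\mathbf H_k^*\mathbf W_k^{-1}\mathbf H_k,\\
\mathbf P^{xy}_k=-\mathbf Q_k+\mathbf A_k^*\mathbf P^{xy}_{k+1}\mathbf F_k+\sum_{i,j}\gamma_k^{ij}\mathbf C^{i*}_kS^{xy}_{k+1}\mathbf G^j_k-\mathbf H_k^*\mathbf W_k^{-1}\mathbf K_k,\\
\mathbf P^x_N=\mathbf Q_N,\quad \mathbf P^{xy}_N=-\mathbf Q_N,
\end{cases}\tag{4}
$$

where

$$
\begin{aligned}
\mathbf W_k&=\mathbf R_k+\mathbf B_k^*\mathbf P^x_{k+1}\mathbf B_k+\textstyle\sum_i\mathbf D^{i*}_kS^x_{k+1}\mathbf D^i_k,\\
\mathbf H_k&=\mathbf B_k^*\mathbf P^x_{k+1}\mathbf A_k+\textstyle\sum_i\mathbf D^{i*}_kS^x_{k+1}\mathbf C^i_k,\\
\mathbf K_k&=\mathbf B_k^*\mathbf P^{xy}_{k+1}\mathbf F_k+\textstyle\sum_{i,j}\gamma^{ij}_k\mathbf D^{i*}_kS^{xy}_{k+1}\mathbf G^j_k .
\end{aligned}
$$

The optimal feedback is

$$u_k=-\mathbf W_k^{-1}(\mathbf H_kx_k+\mathbf K_ky_k). \tag{5}$$

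Note that $\mathbf P^x_k$, $\mathbf W_k$ and $\mathbf H_k$ do not involve $\gamma$. Throughout we assume:

**(H)** $Q_k,\ Q_k+\bar Q_k,\ R_k,\ R_k+\bar R_k\ge0$, and both matrices of each bracket $\mathbf W_k$ are positive definite.

The last requirement is automatic when $R_k,R_k+\bar R_k>0$, as in [12]. An *instance* consists of a horizon, dimensions $n,m$, coefficients and weights satisfying (H), and a law of $(\zeta^x,\zeta^y)$.

Now let $\hat\gamma_k$ be deterministic matrices with $\|\hat\gamma_k\|<1$. Let $\hat u$ be the control obtained by computing (4)–(5) with $\hat\gamma$ and running this feedback in the true system. The closed-loop recursion for $(\mathbb Ex_k,\mathbb Ey_k)$ does not contain $\gamma$, so $\hat u$ can be implemented without knowing $\gamma$. Define

$$V=\inf_uJ(u),\qquad \hat J=J(\hat u),\qquad \hat V=\text{the optimal cost of the same instance under correlation }\hat\gamma .$$

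**Problem (MF-MC).** *Determine the relations among $V$, $\hat V$ and $\hat J$ that hold for all instances, and the best ratio to $V$ that can be guaranteed when $\gamma$ is unknown.*

## 3 Preliminaries

This section introduces a distance between correlations and writes the cost as a sum of squares.

**Definition 3.1.** For $p\times q$ matrices $\gamma,\hat\gamma$ of norm less than one, define $d(\gamma,\hat\gamma)\ge0$ by

$$\sinh d(\gamma,\hat\gamma)=\big\|(I-\hat\gamma\hat\gamma^T)^{-1/2}(\gamma-\hat\gamma)(I-\gamma^T\gamma)^{-1/2}\big\| .$$

This is the hyperbolic distance of the matrix ball. For scalars it equals $|\operatorname{artanh}\gamma-\operatorname{artanh}\hat\gamma|$, the distance in Fisher's $z$-scale. For $g\in\mathbb R^q$, put $|g|_\gamma^2=|g|^2-|\gamma g|^2$.

**Lemma 3.1.** *Let $d=d(\gamma,\hat\gamma)$. For all $g,h\in\mathbb R^q$,*

$$|\gamma g-\hat\gamma h|^2-|g-h|^2\le2\cosh d\,|g|_\gamma|h|_{\hat\gamma}-|g|_\gamma^2-|h|_{\hat\gamma}^2. \tag{6}$$

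*Equality can be attained with any prescribed values of $|g|_\gamma$ and $|h|_{\hat\gamma}$.*

*Proof.* The left side equals $2h^T(I-\hat\gamma^T\gamma)g-|g|_\gamma^2-|h|_{\hat\gamma}^2$. Hua's identity states that

$$(I-\gamma^T\hat\gamma)(I-\hat\gamma^T\hat\gamma)^{-1}(I-\hat\gamma^T\gamma)=I-\gamma^T\gamma+(\gamma-\hat\gamma)^T(I-\hat\gamma\hat\gamma^T)^{-1}(\gamma-\hat\gamma).$$

To verify it, expand both sides in $\gamma-\hat\gamma$ and use $I+\hat\gamma(I-\hat\gamma^T\hat\gamma)^{-1}\hat\gamma^T=(I-\hat\gamma\hat\gamma^T)^{-1}$. The identity shows that

$$(I-\hat\gamma^T\hat\gamma)^{-1/2}(I-\hat\gamma^T\gamma)(I-\gamma^T\gamma)^{-1/2}$$

has norm $\cosh d$. This gives (6), and a pair of top singular vectors gives equality. $\square$

Let $\Sigma_k=(\mathbf P^x_k)^{1/2}$, and define the brackets

$$
\begin{aligned}
\Lambda^x_kx&=\big(\mathbf Q_k^{1/2}x,\ 0,\ \Sigma_{k+1}\mathbf A_kx,\ ((S^x_{k+1})^{1/2}\mathbf C^i_kx)_{i\le p}\big),\\
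\Lambda^u_ku&=\big(0,\ \mathbf R_k^{1/2}u,\ \Sigma_{k+1}\mathbf B_ku,\ ((S^x_{k+1})^{1/2}\mathbf D^i_ku)_{i\le p}\big),
\end{aligned}
$$

whose last components are read as $n\times p$ matrices. Then $\mathbf W_k=\Lambda_k^{u*}\Lambda^u_k$ and $\mathbf H_k=\Lambda_k^{u*}\Lambda^x_k$. The operator $\Lambda_k=\Lambda^x_k-\Lambda^u_k\mathbf W_k^{-1}\mathbf H_k$ satisfies

$$\Lambda_k^{u*}\Lambda_k=0,\qquad \Lambda_k^*\Lambda_k=\mathbf P^x_k .$$

In particular $\mathbf P^x_k\ge0$ by backward induction, so the square roots exist.

The operators $O^x_k=\Lambda_k\Sigma_k^\dagger$ and $O^u_k=\Lambda^u_k\mathbf W_k^{-1/2}$ are partial isometries with orthogonal ranges, and $O^x_k\Sigma_k=\Lambda_k$. Therefore

$$\mathcal I_kt=\big(O^{x*}_kt,\ O^{u*}_kt,\ t-O^x_kO^{x*}_kt-O^u_kO^{u*}_kt\big)$$

is a linear isometry, and it does not depend on the correlation.

Starting from $\eta_N=\mathbf Q_N^{1/2}y_N$, define backward in $k$

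$$
\begin{gathered}
\beta_k=\mathbb E_k[\eta_{k+1}w_k^T],\qquad e_k=\eta_{k+1}-\mathbb E_k\eta_{k+1}-\beta_kw_k,\\
t_k=\big(\mathbf Q_k^{1/2}y_k,\ 0,\ \mathbb E_k\eta_{k+1},\ \beta_k\big),\qquad(\eta_k,\ell_k,\nu_k)=\mathcal I_kt_k .
\end{gathered}\tag{7}
$$

The residual $e_k$ is the part of the new liability risk that is orthogonal to the asset noise. Put $U_k=\sum_{j=k}^{N-1}\|e_j\|^2$ and $f=(\Sigma_0\zeta^x-\eta_0,\nu_0,\dots,\nu_{N-1})$.

**Proposition 3.1.** *(i) For any correlation process, $V=\|f\|^2+U_0$, and every admissible $u$ satisfies*

$$J(u)=V+\sum_{k=0}^{N-1}\big\|\mathbf W_k^{-1/2}(\mathbf W_ku_k+\mathbf H_kx_k)-\ell_k\big\|^2. \tag{8}$$

*(ii) If $\gamma$ is deterministic, there are random $n\times q$ matrices $Z_k$ with*

$$\eta_{k+1}=\mathbb E_k\eta_{k+1}+Z_kv_k,\qquad\beta_k=Z_k\gamma_k^T,\qquad e_k=Z_k(v_k-\gamma_k^Tw_k). \tag{9}$$

*Each of $\eta_k,\ell_k,\nu_k,Z_k$ is a bracket applied to $y_k$, and $\ell_k=-\mathbf W_k^{-1/2}\mathbf K_ky_k$.*

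*Proof.* (i) The noise terms in (1) have mean zero, so $\Sigma_{k+1}$ acts on them as $(S^x_{k+1})^{1/2}$. By (2) and orthogonality, the $k$th stage cost plus $\|\Sigma_{k+1}x_{k+1}-\eta_{k+1}\|^2$ equals

$$\|\Lambda^x_kx_k+\Lambda^u_ku_k-t_k\|^2+\|e_k\|^2 .$$

The isometry $\mathcal I_k$ sends $\Lambda^x_kx_k+\Lambda^u_ku_k$ to $(\Sigma_kx_k,\mathbf W_k^{-1/2}(\mathbf W_ku_k+\mathbf H_kx_k),0)$. The last display therefore equals

$$\|\Sigma_kx_k-\eta_k\|^2+\big\|\mathbf W_k^{-1/2}(\mathbf W_ku_k+\mathbf H_kx_k)-\ell_k\big\|^2+\|\nu_k\|^2+\|e_k\|^2 .$$

Sum over $k$, noting that the terminal cost is $\|\Sigma_Nx_N-\eta_N\|^2$. An admissible feedback makes all the squares in (8) vanish, which proves (i).

(ii) Suppose $\eta_{k+1}=[\Gamma,\Gamma']y_{k+1}$ with $\Sigma_{k+1}[\Gamma,\Gamma']=-\mathbf P^{xy}_{k+1}$. This is true for $k+1=N$. Then (9) holds, with $j$th column of $Z_k$ equal to $\Gamma\mathbf G^j_ky_k$, and $t_k$ is a bracket applied to $y_k$. Substitution gives

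$$\Lambda^{u*}_kt_k=-\mathbf K_ky_k,\qquad \Sigma_k\eta_k=\Lambda_k^*t_k=-\mathbf P^{xy}_ky_k,$$

as identities between brackets. This closes the induction. $\square$

Now compute the brackets of part (ii) with $\hat\gamma$ and apply them to the true process $y$. This defines $\hat\eta_k,\hat\ell_k,\hat\nu_k,\hat Z_k$ and $\hat f$. Whatever $\gamma$ is, they satisfy

$$\hat\eta_{k+1}=\mathbb E_k\hat\eta_{k+1}+\hat Z_kv_k,\qquad(\hat\eta_k,\hat\ell_k,\hat\nu_k)=\mathcal I_k\big(\mathbf Q_k^{1/2}y_k,\ 0,\ \mathbb E_k\hat\eta_{k+1},\ \hat Z_k\hat\gamma_k^T\big). \tag{10}$$

The first two moments of $y_k$ do not depend on the correlation. Proposition 3.1 thus gives

$$\hat V=\|\hat f\|^2+\hat U_0,\qquad\hat J-V=\sum_k\|\ell_k-\hat\ell_k\|^2, \tag{11}$$

where $\hat U_0=\sum_k\big(\|\hat Z_k\|^2-\|\hat Z_k\hat\gamma_k^T\|^2\big)$.

We measure the accumulated design error by

$$\Delta_k=\|\eta_k-\hat\eta_k\|^2+\sum_{j=k}^{N-1}\big(\|\ell_j-\hat\ell_j\|^2+\|\nu_j-\hat\nu_j\|^2\big).$$

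Then $\Delta_N=0$ and $\Delta_0=\hat J-V+\|f-\hat f\|^2$. Put $\xi_k=\eta_{k+1}-\hat\eta_{k+1}$. Subtracting (10) from (7) and using that $\mathcal I_k$ is an isometry, we obtain

$$\Delta_k=\Delta_{k+1}-\|\xi_k-\mathbb E_k\xi_k\|^2+\|\beta_k-\hat Z_k\hat\gamma_k^T\|^2,\qquad\|\xi_k-\mathbb E_k\xi_k\|^2\le\Delta_{k+1}. \tag{12}$$

When (9) holds, this becomes

$$\Delta_k=\Delta_{k+1}-\|Z_k-\hat Z_k\|^2+\|Z_k\gamma_k^T-\hat Z_k\hat\gamma_k^T\|^2,\qquad\|Z_k-\hat Z_k\|^2\le\Delta_{k+1}. \tag{13}$$

## 4 Sharp Bounds for the Riccati Feedback

We first treat deterministic correlations, and then correlations that depend on the past. Finally, we compare the Riccati feedback with all other policies.

### 4.1 Deterministic Correlation

**Theorem 4.1.** *(i) Let $\gamma$ be deterministic and $d=\max_kd(\gamma_k,\hat\gamma_k)$. Every instance satisfies*

$$V\le\hat J,\qquad\hat J+\hat V\le2\cosh d\,\sqrt{V\hat V}. \tag{14}$$

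*In particular,*

$$\hat J\le\cosh^2\!d\;V,\qquad e^{-2d}\,\hat V\le V\le e^{2d}\,\hat V. \tag{15}$$

*(ii) Fix any two constant correlations $\gamma\ne\hat\gamma$. The closure of the set of triples $(V,\hat V,\hat J)$, taken over all instances, is exactly the set of nonnegative solutions of (14). In particular, no constant in (15) can be improved.*

*Proof.* Apply Lemma 3.1 to corresponding rows of $Z_k$ and $\hat Z_k$ in (13). Sum over the rows and over $k$, and use the Cauchy–Schwarz inequality. This gives

$$\Delta_0\le2\cosh d\,\sqrt{U_0\hat U_0}-U_0-\hat U_0 .$$

The vectors $(f,U_0^{1/2})$ and $(\hat f,\hat U_0^{1/2})$ have norms $V^{1/2}$ and $\hat V^{1/2}$. By the triangle inequality,

$$
\begin{aligned}
\hat J-V+\big(V^{1/2}-\hat V^{1/2}\big)^2&\le\Delta_0+\big(U_0^{1/2}-\hat U_0^{1/2}\big)^2\\
&\le2(\cosh d-1)\sqrt{U_0\hat U_0}\le2(\cosh d-1)\sqrt{V\hat V}.
\end{aligned}
$$

This is (14). The first bound in (15) follows from $2\cosh d\sqrt{V\hat V}\le\cosh^2\!d\,V+\hat V$. The second follows from $V+\hat V\le2\cosh d\sqrt{V\hat V}$. Part (ii) is proved in the Appendix. $\square$

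**Remark 4.1.** No stability or stabilizability is assumed. For any sequence of instances with $N\to\infty$, (15) shows that boundedness of the optimal cost, and its exponential growth rate, are the same for all constant correlations with $\|\gamma\|<1$.

**Remark 4.2.** The structure of (1) is essential. Consider instead $x_{k+1}=x_kv_k-u_kw_k$ with $x_0=1$, cost $\mathbb Ex_N^2$ and constant scalar correlation $\rho$. The optimal cost is $(1-\rho^2)^N$. The control designed for correlation zero is $u=0$, and it costs $1$.

For a fixed horizon, the exact ratio comes from one further backward equation, which contains no system data. Put

$$\Theta_k=(\gamma_k-\hat\gamma_k)(I-\gamma_k^T\gamma_k)^{-1}(\gamma_k-\hat\gamma_k)^T .$$

**Theorem 4.2.** *Let $\gamma$ be deterministic, and define*

$$\kappa_N=0,\qquad\kappa_k=\max\big\{\kappa_{k+1},\ \|\Theta_k+\kappa_{k+1}\hat\gamma_k\hat\gamma_k^T\|\big\}. \tag{16}$$

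*Then $\hat J\le(1+\kappa_0)V$ for every instance of horizon $N$. For every pair of sequences $\gamma,\hat\gamma$, this constant is the best possible, already for $n=4$, $m=2$ and $R_k>0$.*

*Proof.* Given in the Appendix.

Since $\Theta_k\le\sinh^2\!d\,(I-\hat\gamma_k\hat\gamma_k^T)$, we always have $\kappa_0\le\sinh^2d$. For constant scalar correlations, (16) gives $\kappa_0=(1-\hat\gamma^{2N})\sinh^2d$.

**Remark 4.3.** The upper bounds in both theorems extend to nonlinear liabilities under Gaussian noise. Let $(w_k,v_k)$ be jointly Gaussian and independent of $\mathcal F_k$ in both models. Let $y_k$ be any square-integrable function of $(\zeta^y,v_0,\dots,v_{k-1})$, and let $\hat u$ be the feedback that is optimal in (8) under $\hat\gamma$.

Append to $v_k$ its normalized Hermite polynomials of degree at least two. These are uncorrelated with $w_k$. By induction, $\eta_k$ and $\hat\eta_k$ are functions of $(\zeta^y,v_0,\dots,v_{k-1})$. Hence (9)–(13) hold with $q=\infty$ and with $\gamma_k,\hat\gamma_k$ padded by zeros. The padding changes neither $d$ nor $\kappa_0$, and the same proofs apply.

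### 4.2 Path-dependent Correlation

If $\gamma_k$ depends on earlier noise, (9) may fail. The following weaker bound remains.

**Theorem 4.3.** *Let $\gamma_k$ be $\mathcal F_k$-measurable, with $\|\Theta_k\|\le\theta_k$ almost surely for constants $\theta_k$. Then*

$$\hat J\le V\prod_{k=0}^{N-1}(1+\theta_k).$$

*Proof.* Given in the Appendix.

The next subsection shows that the exponential growth cannot be removed.

### 4.3 Unknown Correlation

Let $p=q=1$. A *policy* chooses $u_k$ as a measurable function of $\zeta^x,\zeta^y$ and $(w_l,v_l)_{l<k}$. It may be nonlinear, and it may estimate the correlation as it goes.

**Definition 4.1.** The *price* of a class of noise laws satisfying (2) is the infimum of the numbers $c$ with the following property: for every instance there is one policy such that $J(u)\le cV$ under every law in the class.

**Theorem 4.4.** *(i) Let $-1<\rho_-<\rho_+<1$. Over all horizons, the class of deterministic correlations with values in $[\rho_-,\rho_+]$ has price*

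$$\cosh^2\frac{d(\rho_-,\rho_+)}2=\frac12\left(1+\frac{1-\rho_-\rho_+}{\sqrt{(1-\rho_-^2)(1-\rho_+^2)}}\right). \tag{17}$$

*It is attained by the feedback (5) designed for*

$$\hat\gamma_k=\tanh\tfrac12(\operatorname{artanh}\rho_-+\operatorname{artanh}\rho_+).$$

*The price is unchanged if only the two constant correlations $\rho_\pm$ are allowed. For the interval $[-r,r]$ it equals $(1-r^2)^{-1}$.*

*(ii) Let $0<r<1$. For horizon $N$, the class of $\mathcal F_k$-measurable correlations with $|\gamma_k|\le r$ has price $(1-r^2)^{-N}$. It is attained by the feedback (5) designed for $\hat\gamma_k=0$.*

*Proof.* Given in the Appendix.

Theorem 4.1 also yields a sample bound with no system constants.

**Corollary 4.1.** *Let $\gamma_k=\rho$ be constant. Let $(w^{(i)},v^{(i)})$, $i=1,\dots,L$, with $L\ge3$, be independent standard bivariate normal samples with correlation $\rho$, independent of the system. Design the feedback with*

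$$\hat\rho=\frac{2\sum_iw^{(i)}v^{(i)}}{\sum_i\big((w^{(i)})^2+(v^{(i)})^2\big)} .$$

*For every instance, the average of $\hat J$ over the sample is at most $\big(1+\frac1{L-2}\big)V$.*

*Proof.* The variables $w^{(i)}\pm v^{(i)}$ are independent, with variances $2(1\pm\rho)$. Hence $\frac{1+\hat\rho}{1-\hat\rho}=\frac{1+\rho}{1-\rho}\,\mathsf F$, where $\mathsf F$ is a ratio of two independent $\chi^2_L$ variables. Therefore $\cosh^2d=(2+\mathsf F+\mathsf F^{-1})/4$. Since $\mathbb E\mathsf F=\mathbb E\mathsf F^{-1}=L/(L-2)$, the claim follows from (15). $\square$

## 5 An Example

Because Theorem 4.1 is uniform in the mean-field weights, it also applies under a constraint on the mean.

### 5.1 Example Setting

Let the scalar wealth and liability follow

$$x_{k+1}=A_kx_k+(B_k+w_k^TD_k)u_k,\qquad y_{k+1}=(F_k+G_kv_k)y_k,$$

with deterministic initial values. Here $A_k>0$ is the risk-free return and $u_k\in\mathbb R^m$ lists the risky positions. The row $B_k$ contains the mean excess returns, and $D_k$ is an invertible $m\times m$ matrix. Assume that some $B_k$ is nonzero and that $\gamma$ is deterministic.

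**Problem (MF-MV).** *Given $z\in\mathbb R$, minimize $\operatorname{Var}(x_N-y_N)$ subject to $\mathbb E(x_N-y_N)=z$.*

Let $s(z)$ and $\hat s(z)$ be the minimal standard deviations under $\gamma$ and $\hat\gamma$, and let $d$ be as in Theorem 4.1.

**Theorem 5.1.** *For every $z$, the efficient feedback designed for $\hat\gamma$ has mean surplus exactly $z$ in the true market. Its true standard deviation $\tilde s(z)$ satisfies*

$$\tilde s(z)^2+\hat s(z)^2\le2\cosh d\;s(z)\,\hat s(z).$$

*Consequently $\tilde s(z)\le\cosh d\;s(z)$ and $e^{-d}\hat s(z)\le s(z)\le e^d\hat s(z)$ along the whole frontier.*

*Proof.* Write $X=x_N-y_N$, and for $M\ge1$ put

$$J^{M,c}=\operatorname{Var}X+M(\mathbb EX-c)^2 .$$

This has the form (3) for the states $(x_k,0)$ and $(y_k,c)$, with $Q_N=\mathbf 1\mathbf 1^T$ and $Q_N+\bar Q_N=M\mathbf 1\mathbf 1^T$. The $(1,1)$ entry of $S^x_k$ is that of $S^x_{k+1}$ multiplied by $A_k^2/(1+B_k(D_k^TD_k)^{-1}B_k^T)$. It is thus positive, and (H) holds.

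Work first under $\hat\gamma$ and use the embedding of [11]. For $M=1$ the optimal mean is affine in $c$. Its slope is the squared norm of the projection of the constant $1$ onto the trading gains, which is positive because some $B_k\neq0$. Choose $c$ so that the optimal mean is $z$. The resulting feedback is the efficient one.

Put $c_M=z+(c-z)/M$. Then $J^{M,c_M}-J^{1,c}$ equals $(M-1)(\mathbb EX-z)^2$ plus a constant. So the same control process is optimal under $\hat\gamma$ for all $M\ge1$. The corresponding feedbacks generate the same means, and their gains on the centred states do not depend on $M$. They therefore also generate one and the same control in the true market, where the mean surplus is still $z$.

With $\varepsilon=(c-z)^2/M$, the instance $J^{M,c_M}$ has

$$\hat J=\tilde s(z)^2+\varepsilon,\qquad\hat V=\hat s(z)^2+\varepsilon,\qquad V\le s(z)^2+\varepsilon .$$

Apply (14) and let $M\to\infty$. The two consequences follow as in Theorem 4.1, using $s\le\tilde s$. $\square$

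### 5.2 Numerical Results

Take $N=3$, $m=1$, $A_k=F_k=1$, $B_k=0.1$, $D_k=G_k=0.2$ and $y_0=1$. Use the unconstrained cost $\operatorname{Var}(x_3-y_3)$. Here $f=\hat f=0$, and for constant correlations $\rho,\hat\rho$, Section 3 gives

$$V=k(\rho,\rho),\qquad\hat V=k(\hat\rho,\hat\rho),\qquad\hat J+\hat V=2k(\rho,\hat\rho),$$

where

$$k(\rho,\hat\rho)=0.04\,(1-\rho\hat\rho)(0.64t^2+0.832t+1.0816),\qquad t=(1-0.1\rho)(1-0.1\hat\rho).$$

For $\hat\rho=0.6$ the predicted cost is $\hat V=0.05930$, and the other values are as follows.

| $\rho$ | $V$ | $\hat J$ | bound on $\hat J$ from (14) | $\hat J/V$ | $\cosh^2d$ |
|---|---|---|---|---|---|
| $-0.6$ | 0.07231 | 0.21770 | 0.21899 | 3.011 | 4.516 |
| $0$ | 0.10214 | 0.13503 | 0.13527 | 1.322 | 1.563 |
| $0.8$ | 0.03232 | 0.03554 | 0.03555 | 1.100 | 1.174 |

By Theorem 4.4, if a deterministic correlation stays in $[0.3,0.7]$, the midpoint design $\hat\rho\approx0.52875$ loses less than 8% in every instance. For $r=0.3$ and $N=40$, the guaranteed ratio is about $1.10$ for deterministic correlations and about $43.5$ for path-dependent ones.

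## 6 Conclusion

With nonnegative weights, the relative cost of a wrong deterministic asset-liability correlation is bounded by a sharp function of the hyperbolic distance alone. For scalar noises, the Riccati feedback at the midpoint in Fisher's scale gives the best guarantee valid for all instances. A path-dependent correlation in a symmetric interval makes the best guarantee exponential in the horizon.

These are worst-case statements, and a particular instance may admit a better policy. We have not determined the exact price for path-dependent correlations in a nonsymmetric interval, nor treated simultaneous errors in the drifts and volatilities.

## Appendix

### A family of test instances

All the lower bounds use one construction. Take $\mathcal F_0$ trivial, and declare each step $k$ either *active* or *idle*. At an active step, choose $a_k,c_k\in\mathbb R^p$ with $|a_k|=1$, and $b_k,g_k\in\mathbb R^q$, and put $\phi_k=a_k^Tw_k$ and $\psi_k=b_k^Tv_k$. At an idle step, put $\phi_k=\psi_k=1$, $g_k=0$ and $c_k=0$. Define $\Phi_N=1$, $\Xi_N=0$ and

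$$\Phi_k=\phi_k\Phi_{k+1},\qquad\Xi_k=(g_k^Tv_k-c_k^Tw_k)\Phi_{k+1}+\psi_k\Xi_{k+1}.$$

Then $\mathbb E_k\Phi_k^2=1$. With $\mu=\mathbb E[\Phi_0\Xi_0]$ and $\sigma^2=\mathbb E(\Xi_0-\mu\Phi_0)^2$, we have

$$\mathbb E(z\Phi_0+\Xi_0)^2=(z+\mu)^2+\sigma^2\qquad(z\in\mathbb R).$$

**Lemma A.1.** *There are instances indexed by $M\ge1$, with $n=4$, $m=2$, $R_k>0$ and deterministic initial states, and a constant $C$, such that under every noise law satisfying (2),*

$$(u_0^1+\mu)^2+\sigma^2\le(1+C/M)\,J_M(u)\quad\text{for all admissible }u. \tag{18}$$

*As $M\to\infty$, the optimal cost tends to $\sigma^2$ and the optimal $u_0^1$ tends to $-\mu$.*

*Proof.* Let $Y_0=1$ and $Y'_0=X_0=0$, and set

$$Y_{k+1}=Y_k\psi_k,\qquad Y'_{k+1}=Y_k\,g_k^Tv_k,\qquad X_{k+1}=(X_k+u^1_k)\phi_k-u^2_k\,c_k^Tw_k .$$

The states $x_k=(X_k,0,u^1_{k-1},u^2_{k-1})$ and $y_k=(-Y'_k,Y_k,Y'_{k-1},Y_{k-1})$, with entries of index $-1$ set to zero, obey a system of the form (1). Diagonal weights give the cost

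$$J_M(u)=\|X_N+Y'_N\|^2+M\sum_{k=1}^{N-1}\|u^1_k-Y'_k\|^2+M\sum_{k=0}^{N-1}\|u^2_k-Y_k\|^2+\frac1M\sum_{k=0}^{N-1}\|u_k\|^2 .$$

Solving the recursions,

$$X_N+Y'_N=u^1_0\Phi_0+\Xi_0+\sum_{k=1}^{N-1}(u^1_k-Y'_k)\Phi_k-\sum_{k=0}^{N-1}(u^2_k-Y_k)\,c_k^Tw_k\,\Phi_{k+1}.$$

The triangle and Cauchy–Schwarz inequalities give (18) with $C=N+\sum_k|c_k|^2$. The control with $u^1_0=-\mu$, $u^1_k=Y'_k$ for $k\ge1$, and $u^2_k=Y_k$ costs $\sigma^2+O(1/M)$. Together with (18), this proves both limits. $\square$

Suppose now that $\gamma$ is deterministic, and write $\hat\mu,\hat\sigma^2$ for the same quantities under $\hat\gamma$. Applying the lemma under both laws, we find that as $M\to\infty$,

$$V\to\sigma^2,\qquad\hat V\to\hat\sigma^2,\qquad\liminf\hat J\ge\sigma^2+(\mu-\hat\mu)^2. \tag{19}$$

Choose $c_k=\gamma_kg_k$. Then $\mathbb E_k[\Phi_k\Xi_k]=0$ under $\gamma$ by backward induction, so $\mu=0$. Under $\gamma$, put $\sigma_k^2=\mathbb E_k\Xi_k^2$. Under $\hat\gamma$, put $\lambda_k=-\mathbb E_k[\Phi_k\Xi_k]$ and $\hat\sigma_k^2=\mathbb E_k(\Xi_k+\lambda_k\Phi_k)^2$. These quantities vanish at $k=N$ and do not change at idle steps.

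At an active step, with $h_k=g_k-\lambda_{k+1}b_k$,

$$\Xi_k+\lambda_k\Phi_k=\big(h_k^Tv_k-(\gamma_kg_k-\lambda_ka_k)^Tw_k\big)\Phi_{k+1}+\psi_k(\Xi_{k+1}+\lambda_{k+1}\Phi_{k+1}),$$

and the two terms are conditionally orthogonal under $\hat\gamma$. Hence all three quantities are deterministic and satisfy

$$
\begin{aligned}
\lambda_k&=a_k^T(\gamma_k-\hat\gamma_k)g_k+(a_k^T\hat\gamma_kb_k)\lambda_{k+1},\\
\sigma_k^2&=|g_k|_{\gamma_k}^2+|b_k|^2\sigma_{k+1}^2,\\
\hat\sigma_k^2&=|h_k|_{\hat\gamma_k}^2+|\gamma_kg_k-\hat\gamma_kh_k-\lambda_ka_k|^2+|b_k|^2\hat\sigma_{k+1}^2 .
\end{aligned}\tag{20}
$$

In (19) we have $\sigma=\sigma_0$, $\hat\sigma=\hat\sigma_0$ and $\mu-\hat\mu=\lambda_0$.

### Proof of Theorem 4.1(ii)

Let $\mathcal K$ be the closure of the set of triples. Weights can be scaled. Two instances can also be run side by side on the same noise, after padding the shorter one with steps that have no state cost. Hence $\mathcal K$ is a closed convex cone. By part (i), it lies in the region (14).

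Take a point $(V_*,\hat V_*,J_*)$ with $J_*>V_*$ and $J_*+\hat V_*=2\cosh d\,(V_*\hat V_*)^{1/2}$. By Lemma 3.1 there are $g,h$ with $|g|_\gamma^2=V_*$ and $|h|_{\hat\gamma}^2=\hat V_*$ such that $\lambda=|\gamma g-\hat\gamma h|$ satisfies

$$\lambda^2-|g-h|^2=J_*-V_*>0 .$$

Make every step active, with

$$g_k=g,\qquad a_k=a=\frac{\gamma g-\hat\gamma h}\lambda,\qquad b_k=b=\frac{g-h}\lambda .$$

Then $|b|<1$ and $\lambda^2(1-|b|^2)=J_*-V_*$. The first recursion in (20) is a contraction with fixed point $\lambda$. As $N-k\to\infty$, it follows that $\lambda_k\to\lambda$, $h_k\to h$ and $\gamma g-\hat\gamma h_k-\lambda_ka\to0$. Therefore, as $N\to\infty$,

$$(\sigma_0^2,\ \hat\sigma_0^2,\ \sigma_0^2+\lambda_0^2)\longrightarrow\frac{(V_*,\hat V_*,J_*)}{1-|b|^2}. \tag{21}$$

Choose $M=M(N)$ large enough in (19). Then $V$ and $\hat V$ converge to the first two coordinates of this limit, and $\liminf\hat J$ is at least the third. By (14), $\limsup\hat J$ is at most the third. Thus $(V_*,\hat V_*,J_*)\in\mathcal K$.

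By closedness, $\mathcal K$ contains the two rays $\hat J=V=e^{\pm2d}\hat V$. By convexity it contains the face $\hat J=V$ between them. Every other point of the region lies on a segment, parallel to the $\hat J$-axis, that joins this face to a point of the kind just treated. $\square$

### Proof of Theorem 4.2

*Upper bound.* We show by backward induction that $\Delta_k\le\kappa_kU_k$. This suffices, because $\hat J-V\le\Delta_0$ and $U_0\le V$. The claim is trivial for $k=N$.

Assume it for $k+1$. By (13), we can write $Z_k-\hat Z_k=\sqrt{\kappa_{k+1}}\,E$ with $\|E\|^2\le U_{k+1}$, taking $E=0$ if $\kappa_{k+1}=0$. Then

$$Z_k\gamma_k^T-\hat Z_k\hat\gamma_k^T=Z_k(\gamma_k-\hat\gamma_k)^T+\sqrt{\kappa_{k+1}}\,E\hat\gamma_k^T .$$

The block row $\big((\gamma_k-\hat\gamma_k)(I-\gamma_k^T\gamma_k)^{-1/2},\ \sqrt{\kappa_{k+1}}\,\hat\gamma_k\big)$ has squared norm $\|\Theta_k+\kappa_{k+1}\hat\gamma_k\hat\gamma_k^T\|\le\kappa_k$. Also $\|Z_k(I-\gamma_k^T\gamma_k)^{1/2}\|=\|e_k\|$. So (13) gives

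$$\Delta_k\le\kappa_{k+1}\big(U_{k+1}-\|E\|^2\big)+\kappa_k\big(\|e_k\|^2+\|E\|^2\big)\le\kappa_kU_k .$$

*Sharpness.* We may assume $\kappa_0>0$. Make step $k$ idle if $\kappa_k=\kappa_{k+1}$. Otherwise let $a_k$ be a unit top eigenvector of $\Theta_k+\kappa_{k+1}\hat\gamma_k\hat\gamma_k^T$, and put

$$g_k=(I-\gamma_k^T\gamma_k)^{-1}(\gamma_k-\hat\gamma_k)^Ta_k,\qquad b_k=\hat\gamma_k^Ta_k .$$

Then $a_k^T(\gamma_k-\hat\gamma_k)g_k=|g_k|_{\gamma_k}^2=a_k^T\Theta_ka_k$ and $a_k^T\hat\gamma_kb_k=|b_k|^2$. By (20), $\lambda_k=\sigma_k^2=\kappa_k$ for all $k$. Now (19) yields

$$\liminf_{M\to\infty}\hat J/V\ge(\kappa_0+\kappa_0^2)/\kappa_0=1+\kappa_0 .\qquad\square$$

### Proof of Theorem 4.3

Fix $k$, and decompose orthogonally

$$\xi_k-\mathbb E_k\xi_k=\xi'w_k+\xi'',\qquad\xi'=\mathbb E_k[\xi_kw_k^T].$$

By (7) and (10),

$$\beta_k=\xi'+\hat Z_k\gamma_k^T,\qquad e_k=\xi''+\hat Z_k(v_k-\gamma_k^Tw_k).$$

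The bound on $\Theta_k$, applied row by row, gives

$$\|\hat Z_k(\gamma_k-\hat\gamma_k)^T\|\le\sqrt{\theta_k}\,\|\hat Z_k(v_k-\gamma_k^Tw_k)\|\le\sqrt{\theta_k}\,\big(\|\xi''\|+\|e_k\|\big).$$

Equation (12) reads

$$\Delta_k=\big(\Delta_{k+1}-\|\xi'\|^2-\|\xi''\|^2\big)+\|\xi'+\hat Z_k(\gamma_k-\hat\gamma_k)^T\|^2,$$

and the term in parentheses is nonnegative. The triangle inequality, followed by Cauchy–Schwarz, gives

$$\sqrt{\Delta_k}\le\sqrt{\Delta_{k+1}-\|\xi''\|^2}+\sqrt{\theta_k}\,\big(\|\xi''\|+\|e_k\|\big)\le\sqrt{(1+\theta_k)\Delta_{k+1}}+\sqrt{\theta_k}\,\|e_k\| .$$

If $\Delta_{k+1}\le c\,U_{k+1}$, one more application of Cauchy–Schwarz yields $\Delta_k\le\big((1+\theta_k)c+\theta_k\big)U_k$. By induction, $\Delta_0\le\big(\prod_k(1+\theta_k)-1\big)U_0$. Since $\hat J-V\le\Delta_0$ and $U_0\le V$, the theorem follows. $\square$

### Proof of Theorem 4.4

(i) Put $d=d(\rho_-,\rho_+)$. Every point of the interval is within distance $d/2$ of the stated $\hat\gamma_k$, so (15) gives the upper bound.

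For the lower bound, use the construction leading to (21) for the two constants $\rho_+,\rho_-$ and the point $(1,1,2\cosh d-1)$. As $N\to\infty$,

$$\frac{\hat\sigma^2}{\sigma^2}\to1,\qquad\frac{(\mu-\hat\mu)^2}{\sigma^2}\to2\cosh d-2=4\sinh^2\frac d2 .$$

A policy chooses the same number $u^1_0$ under both laws. This number is at distance at least $|\mu-\hat\mu|/2$ from one of $-\mu$ and $-\hat\mu$. Apply Lemma A.1 under the corresponding law, and let $M\to\infty$ and then $N\to\infty$. The price is at least $1+\sinh^2(d/2)$, which is (17).

(ii) The upper bound is Theorem 4.3 with $\hat\gamma_k=0$ and $\theta_k=r^2/(1-r^2)$.

For the lower bound, put $b=\sqrt{1-r^2}$. Let $v_k,\chi_k$, $k\in\mathbb N$, be independent symmetric signs, and let $\mathcal F_k$ be generated by those with index less than $k$. Each choice of $\epsilon_0\in\{1,-1\}$ defines a noise law through

$$w_k=r\epsilon_kv_k+b\chi_k,\qquad\epsilon_{k+1}=\epsilon_kv_k\chi_k .$$

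Both laws satisfy (2), with $\gamma_k=r\epsilon_k$.

Use the test instances with all steps active and $a_k=1$, $b_k=b$, $g_k=r$, $c_k=0$. Then $-\epsilon_0\Phi_0+\Xi_0=X^*_N$, where

$$X^*_0=-\epsilon_0,\qquad X^*_{k+1}=X^*_kw_k+rY_kv_k,\qquad Y_{k+1}=bv_kY_k,\qquad Y_0=1 .$$

Induction shows that $X^*_k=-\epsilon_kY_k$ and $X^*_{k+1}=b\chi_kX^*_k$. Put $\delta=b^{2N}$. Since $\mathbb E_k[\chi_kw_k]=b$, we obtain

$$\mathbb E(X^*_N)^2=\delta,\qquad\mathbb E[X^*_N\Phi_0]=-\epsilon_0\delta .$$

Hence $\mu=\epsilon_0(1-\delta)$ and $\sigma^2=\delta(1-\delta)$.

Whatever $u^1_0$ a policy chooses, $|u^1_0+\mu|\ge1-\delta$ under one of the two laws. By Lemma A.1 with $M\to\infty$, the price is at least

$$1+\frac{(1-\delta)^2}{\delta(1-\delta)}=\frac1\delta=(1-r^2)^{-N}.\qquad\square$$

## References

[1] J. Agler, On the representation of certain holomorphic functions defined on a polydisc, *Operator Theory: Advances and Applications* 48 (1990) 47–66.

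[2] W. S. Cleveland, Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series, *Annals of Mathematical Statistics* 42 (1971) 616–624.

[3] P. Coppens, P. Patrinos, Sample complexity of data-driven stochastic LQR with multiplicative uncertainty, arXiv:2005.12167 (2020).

[4] X. Cui, X. Li, X. Wu, L. Yi, A mean-field formulation for multi-period asset-liability mean-variance portfolio selection with an uncertain exit time, *Journal of the Operational Research Society* 69 (2018) 487–499.

[5] D. Duffie, H. R. Richardson, Mean-variance hedging in continuous time, *Annals of Applied Probability* 1 (1991) 1–15.

[6] R. Elliott, X. Li, Y.-H. Ni, Discrete time mean-field stochastic linear-quadratic optimal control problems, *Automatica* 49 (2013) 3222–3233.

[7] L.-B. Fiechtner, J. Blanchet, Distributionally robust regret in linear-quadratic control, arXiv:2612.17705 (2026).

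[8] J.-P. Fouque, C. S. Pun, H. Y. Wong, Portfolio optimization with ambiguous correlation and stochastic volatilities, *SIAM Journal on Control and Optimization* 54 (2016) 2309–2338.

[9] L.-K. Hua, Inequalities involving determinants, *Acta Mathematica Sinica* 5 (1955) 463–470.

[10] A. Ismail, H. Pham, Robust Markowitz mean-variance portfolio selection under ambiguous covariance matrix, *Mathematical Finance* 29 (2019) 174–207.

[11] D. Li, W.-L. Ng, Optimal dynamic portfolio selection: multiperiod mean-variance formulation, *Mathematical Finance* 10 (2000) 387–406.

[12] X. Li, A. H. Tai, F. Tian, A class of discrete-time mean-field stochastic linear-quadratic optimal control problems with financial application, arXiv preprint (June 2017).

[13] H. Mania, S. Tu, B. Recht, Certainty equivalence is efficient for linear quadratic control, arXiv:1902.07826 (2019).

[14] M. Schweizer, Variance-optimal hedging in discrete time, *Mathematics of Operations Research* 20 (1995) 1–32.

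[15] J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, *SIAM Journal on Control and Optimization* 51 (2013) 2809–2838.
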